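# Principal-Agent Reward Shaping in General MDPs: A Tight Budget Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who spreads a budget $B$ of nonnegative bonuses over a finite-horizon MDP in order to steer a self-interested agent. Ben-Porat et al. (2024) gave approximation schemes that exceed the budget only slightly on stochastic trees and on deterministic processes, and they left more general MDPs open. We determine how far an efficient algorithm must exceed the budget in general. Let $n$ be the number of states, with the time step counted as part of the state. We first show that, unless $\mathrm{FPT}=\mathrm{W}[1]$, a polynomial-time algorithm that spends $o(n)B$ cannot even guarantee positive utility. We then show that, for every fixed $\epsilon>0$ and at any horizon, spending $(1+\epsilon n)B$ suffices to obtain the full optimal utility in polynomial time. More generally, for $2\le r\le n$, budget $rB$ suffices in time $r^{O(n/r)}$, up to a polynomial factor. Under Gap-ETH this exponent is optimal up to a constant for $16\le r=o(n)$. The algorithm rests on a structural result: a bounded number of states suffices to reproduce, approximately, the effect of any bonus on the agent's values.

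## Introduction

A reward function tells a reinforcement learning agent what to do, so a party that can edit rewards can influence the agent's behavior. Policy teaching and reward poisoning study how to do this cheaply. When the desired policy is fixed in advance, the cheapest edit solves a convex program (Zhang, Parkes, and Chen 2009; Ma et al. 2019; Rakhsha et al. 2020).

A principal, however, usually has a utility and a budget rather than a target policy. This view goes back to Zhang and Parkes (2008). Ben-Porat et al. (2024) study it under the name *principal-agent reward shaping*. They prove NP-hardness from Knapsack and give approximation schemes for two classes of MDPs. As future work, they list better algorithms for these classes and algorithms for more general ones. Their results leave open even whether every MDP admits a scheme that overspends by one percent.

We settle the general case with an idea from *admissible policy teaching* (Banihashem et al. 2022). That work observes that a reward at one downstream state changes the incentives of all states leading to it, and that this makes it hard to choose among many acceptable policies. We show that this sharing is also what makes reward shaping hard, and we measure how much of its benefit an algorithm can recover in a given time. Our contributions are as follows:

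- We show that budget $o(n)B$ permits no multiplicative utility guarantee in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. For budget $n^{1-\epsilon}B$ the task is NP-hard. Constant-factor guarantees are already hard at horizon three.
- For *special* MDPs, in which random branches never merge, we obtain optimal utility with budget $(1+\alpha)B$. This class contains both previously solved classes.
- For *general* MDPs, we obtain optimal utility with budget $rB$ in time $r^{O(n/r)}$, up to a polynomial factor. This is polynomial for $r=\epsilon n$.
- We prove a matching lower bound on the running time under Gap-ETH.

### Related Work

**Reward design under a budget.** Zhang and Parkes (2008) use mixed integer programming, and Yu and Ho (2022) relax the agent's rationality to obtain a continuous problem. The closest work is Ben-Porat et al. (2024). On stochastic trees, they obtain optimal utility with budget $(1+\alpha)B$. On deterministic processes of horizon $H$, they lose $H\epsilon$ utility and spend $B+H\epsilon$. We know of no earlier approximation guarantee for general MDPs in their model, and no earlier hardness result that survives a constant-factor budget increase.

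**Admissible policy teaching.** Banihashem et al. (2022) minimize a signed $L_2$ reward change that excludes prescribed actions. We borrow two ideas from them. The first is to replicate decision states above a small set of shared states, so that only the shared rewards are cheap to use. The second is to choose the best admissible policy and then pay its $Q$-value gaps. Our problem prescribes no admissible actions, so the algorithm has to find them, together with the value function against which the gaps are measured.

**Sampling and enumeration.** Hitting long paths with a random sample is a classical technique (Ullman and Yannakakis 1991), as is enumerating sparse approximate solutions (Lipton, Markakis, and Mehta 2003). A union bound over starting states would cost us a factor $\log n$ in the exponent. We avoid it using the maximum principle for Markov chains. Trade-offs of a similar form between time and ratio are known for graph problems (Bonnet, Lampis, and Paschos 2018).

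## Problem Setup

We use the model of Ben-Porat et al. (2024) in its acyclic form.

### Environment

An MDP has a set $S$ of $n$ states, an initial state $s_0$, and a finite nonempty action set $A_s$ for each state. Action $a$ moves from $s$ to $s'$ with probability $P(s,a,s')$ and ends the episode with the remaining probability. We write
$$PW(s,a)=\sum_{s'}P(s,a,s')W(s').$$

The transition graph is acyclic, and the *horizon* is the largest number of states on a path. Every finite-horizon MDP takes this form once the time step is included in the state. Bonuses may then depend on time, and $n$ counts state-time pairs.

Policies are deterministic. The *score* $\rho^{\pi,R}$ is the expected total reward of policy $\pi$ under $R$, starting from $s_0$. We denote by $S^\pi$ the set of states that $\pi$ reaches with positive probability.

### Agent and Reward Functions

The agent and the principal have rewards $R^A(s,a),R^P(s,a)\in[0,1]$. A *bonus* is a function $b(s,a)\ge0$, and its cost is $\|b\|_1=\sum_{s,a}b(s,a)$. Given $b$, the agent's best responses are
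$$\mathrm{BR}(b)=\arg\max_\pi\rho^{\pi,R^A+b}.$$
The agent's optimal values satisfy
$$V_b(s)=\max_aQ_b(s,a),\qquad Q_b=R^A+b+PV_b.$$
The *gap* of an action is $\Delta(s,a)=V_0(s)-Q_0(s,a)$.

### Principal and Problem Formulation

Ties are broken in the principal's favor, so her utility is $U(b)=\max_{\pi\in\mathrm{BR}(b)}\rho^{\pi,R^P}$. She solves
$$\mathrm{OPT}(B)=\max_{b\ge0}\ U(b)\quad\text{s.t.}\quad\|b\|_1\le B.\tag{P1}$$
The maximum is attained because $U$ takes finitely many values. We assume $B>0$, since otherwise $b=0$ is the only option.

An *$(r,\eta)$-approximation* returns a bonus $b$ with $\|b\|_1\le rB$ and $U(b)\ge\eta\,\mathrm{OPT}(B)$. Inputs are rational, algorithms are deterministic, and $\mathrm{poly}$ denotes a polynomial in the input length. All proofs are in the appendix, which also states the complexity results that we cite.

## Computational Challenges

Suppose that many states offer an action leading to the same state $t$. One bonus at $t$ can then replace a separate payment at each of them. The same bonus may also attract the agent to actions that the principal dislikes. Choosing the shared bonuses is therefore a constraint satisfaction problem, and replication makes each mistake expensive.

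Call $w$ a *growth function* if it is positive, computable, nondecreasing and unbounded. Our hardness claims for budget $o(n)B$ refer to budgets $Bn/w(n)$, where $w$ may grow arbitrarily slowly.

**Theorem 1.** *Let $w$ be a growth function. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm finds, whenever $\mathrm{OPT}(B)>0$, a bonus with $\|b\|_1\le Bn/w(n)$ and $U(b)>0$. For $w(n)=n^\epsilon$ with fixed $\epsilon>0$, the same holds unless $\mathrm P=\mathrm{NP}$.*

These instances have long horizons and very small utilities. The next result shows that hardness does not depend on either feature.

**Theorem 2.** *Fix $\eta\in(0,1]$ and a growth function $w$. Under ETH, there is no polynomial-time $(n/w(n),\eta)$-approximation, even on instances with horizon three and $\mathrm{OPT}(B)=1$. For $w(n)=n^\epsilon$, the same holds unless $\mathrm P=\mathrm{NP}$.*

One more layer of sharing gives a lower bound on the running time.

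**Theorem 3.** *Under Gap-ETH, there are constants $c>0$ and $\eta<1$ with the following property. Let $r=r(n)$ be a nondecreasing, polynomial-time computable integer function with $16\le r(n)=o(n)$. Then no $(r,\eta)$-approximation runs in time $r^{cn/r}\,\mathrm{poly}$, even at horizon four.*

To design algorithms, we pass to a surrogate problem over value functions. For $W:S\to\mathbb R$, define the *price* of an action as
$$c_W(s,a)=W(s)-R^A(s,a)-PW(s,a).$$
Call $W$ an *upper value* if all its prices are nonnegative. For example, $V_0$ is an upper value, and its prices are the gaps. Consider
$$\max_{\pi,\ W\text{ an upper value}}\rho^{\pi,R^P}\quad\text{s.t.}\quad\sum_{s\in S^\pi}c_W(s,\pi(s))\le B.\tag{P2}$$
Let $b_{\pi,W}$ be the bonus that pays $c_W(s,\pi(s))$ on $(s,\pi(s))$ for each $s\in S^\pi$, and pays nothing elsewhere.

**Proposition 1.** *If $W$ is an upper value, then $\pi\in\mathrm{BR}(b_{\pi,W})$. Conversely, if $\pi\in\mathrm{BR}(b)$, then $V_b$ is an upper value and $b_{\pi,V_b}\le b$. Hence (P1) and (P2) have the same value.*

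## Characterization Results for Special MDPs

Call an MDP *special* if, for every pair $(s,a)$, distinct successors of $(s,a)$ have disjoint sets of descendants in the transition graph. Here a state counts as its own descendant. Stochastic trees and deterministic processes are both special. In such MDPs, sharing brings no savings.

**Lemma 1.** *In a special MDP, the least cost of making $\pi$ a best response is $\sum_{s\in S^\pi}\Delta(s,\pi(s))$.*

We may therefore fix $W=V_0$ in (P2). The tree dynamic program of Ben-Porat et al. (2024) then extends to the whole class.

**Theorem 4.** *For every $\alpha>0$, special MDPs admit a $(1+\alpha,1)$-approximation running in time polynomial in the input length and $1/\alpha$.*

In particular, no utility needs to be lost on deterministic processes.

## Characterization Results for General MDPs

In general MDPs we have to search over $W$. A natural attempt is to discard all bonuses below a threshold $\theta$ and enumerate the others. The discarded bonuses can add up to $H\theta$ along a trajectory, so the horizon $H$ enters the exponent of the running time. Since $H$ can be of order $n$, we need another way to compress a bonus.

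### Landmarks in a Markov Chain

Consider an acyclic Markov chain on $S$ with weights $\beta:S\to\mathbb R_{\ge0}$. For a set $L\subseteq S$ of *landmarks*, let $e_{L,\beta}(s)$ be the expected weight collected from $s$ strictly before the first visit to $L$. If $L$ is never visited, the whole trajectory counts. In particular, $e_{L,\beta}=0$ on $L$.

**Lemma 2.** *For every $\theta>0$, there is a set $L$ with $|L|\le16\|\beta\|_1/\theta$ such that $e_{L,\beta}(s)\le\theta$ for all $s$.*

The bound on $|L|$ depends on neither $n$ nor $H$, although the guarantee holds at every starting state.

### Sparse Upper Values

For $g:S\to\mathbb R_{\ge0}$, define $W_g$ by the backward recursion
$$W_g(s)=g(s)+\max_a\big(R^A(s,a)+PW_g(s,a)\big).$$
Its prices, which we denote by $c_g$, satisfy $c_g(s,a)\ge g(s)\ge 0$. Thus $W_g$ is an upper value.

For an integer $k\ge1$, put $\theta=B/k$. Let $\mathcal G_k$ be the set of pairs of functions $g,h:S\to\theta\mathbb Z_{\ge0}$ with $\|g\|_1\le33B$ and $\|h\|_1\le B$.

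**Theorem 5.** *There are $(g,h)\in\mathcal G_k$ and a policy $\pi$ with $\rho^{\pi,R^P}=\mathrm{OPT}(B)$ such that*
$$c_g(s,\pi(s))\le h(s)+3\theta\qquad\text{for all }s\in S.$$

Informally, $g$ reproduces at the landmarks the values created by an optimal bonus, and $h$ records where that bonus makes large direct payments.

### Algorithm: Enumerate&Teach

Theorem 5 replaces the budget constraint, which couples all states, by a separate set of admissible actions at each state.

> **Algorithm 1: Enumerate&Teach**
>
> **Input:** an instance of (P1) and an integer $k\ge1$.
>
> 1. For each $(g,h)\in\mathcal G_k$, carry out lines 2–3.
> 2. Compute $W_g$ and set $A_s^{\mathrm{adm}}=\{a\in A_s:c_g(s,a)\le h(s)+3\theta\}$.
> 3. If all these sets are nonempty, compute a policy that maximizes $\rho^{\pi,R^P}$ using only admissible actions.
> 4. Let $\pi$ be the best policy found and $g$ its associated function.
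> 5. Return $b_{\pi,W_g}$.

The algorithm has three parts:

- **Enumeration (lines 1–2).** Each pair proposes prices and a spending cap for each state.
- **Planning (line 3).** Backward induction finds the best admissible policy.
- **Teaching (lines 4–5).** Paying the prices makes the chosen policy a best response.

**Theorem 6.** *Algorithm 1 is a $(1+3n/k,\,1)$-approximation and examines $\binom{n+33k}{n}\binom{n+k}{n}$ pairs. Consequently:*

1. *For every fixed $\epsilon>0$, there is a polynomial-time $(1+\epsilon n,\,1)$-approximation.*
2. *For $2\le r\le n$, there is an $(r,1)$-approximation running in time $r^{O(n/r)}\,\mathrm{poly}$.*

The first part matches Theorems 1 and 2, and the second matches Theorem 3.

**Remark 1.** Taking $r=n/\log n$ gives a quasi-polynomial algorithm. Theorem 1 therefore cannot be strengthened to NP-hardness for every growth function, unless NP has quasi-polynomial algorithms.

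## Conclusion

Under standard assumptions, the budget factors achievable in polynomial time for finite-horizon reward shaping are the linear ones. Every $\epsilon n$ gives full utility, and no $o(n)$ gives any multiplicative guarantee. The obstacle is the merging of random branches, without which an approximation scheme exists. Our algorithm uses the fact that a trajectory collects each bonus at most once. It remains to determine the trade-off for time-independent bonuses in MDPs with cycles, where our lower bounds still apply.

## Appendix: Table of Contents

- Appendix A collects the standard facts and cited results.
- Appendix B proves Theorems 1–3 and Proposition 1.
- Appendix C proves Lemma 1 and Theorem 4.
- Appendix D proves Lemma 2 and Theorems 5 and 6.

## A. Background

Telescoping along a trajectory gives
$$V_b(s_0)-\rho^{\pi,R^A+b}=\mathbb E_\pi\Big[\sum_t\big(V_b(s_t)-Q_b(s_t,\pi(s_t))\big)\Big].$$
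All terms are nonnegative, so
$$\pi\in\mathrm{BR}(b)\iff Q_b(s,\pi(s))=V_b(s)\ \text{ for all }s\in S^\pi.\tag{1}$$
Hence $U(b)$ can be computed in polynomial time, by backward induction over the actions that maximize $Q_b$.

A *$q$-CSP* has $K$ variables over an alphabet $\Sigma$, and $m$ constraints. Each constraint consists of a $q$-tuple of variables, possibly with repetitions, and a set of satisfying tuples in $\Sigma^q$. The value $\mathrm{val}$ is the largest fraction of constraints that one assignment satisfies. ETH is the hypothesis that 3-SAT requires time exponential in the number of variables. We use the following three results and one further hypothesis.

- **Clique** (Downey and Fellows 1995). Deciding whether a graph has a $K$-clique, a classical NP-hard problem, is W[1]-hard with parameter $K$.
- **PCP theorem** (Arora et al. 1998; Dinur 2007). For some $\delta>0$, it is NP-hard to distinguish 2-CSPs with $\mathrm{val}=1$ from those with $\mathrm{val}\le1-\delta$.
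- **Parameterized inapproximability** (Guruswami et al. 2024). Under ETH, there is $\delta>0$ such that no algorithm makes this distinction in time $f(K)\,\mathrm{poly}$, for any computable $f$.
- **Gap-ETH** (Dinur 2016; Manurangsi and Raghavendra 2017). We use the form of this hypothesis for sparse formulas. There are $\delta,c_0>0$ such that no algorithm distinguishes, in time $O(2^{c_0m})$, satisfiable 3-CNF formulas with $m$ clauses from those with $\mathrm{val}\le1-\delta$.

## B. Proofs of the Results in Section Computational Challenges

Given a $q$-CSP and an integer $N\ge1$, we build two MDPs. Both contain the following states, and all unspecified rewards are zero.

- For each variable $x$ and each $\sigma\in\Sigma$, there is a *label state* $t_{x,\sigma}$. Its only action ends the episode.
- For each constraint, on variables $(x_1,\dots,x_q)$, there are $N$ *check states*. Their actions are the tuples $(\sigma_1,\dots,\sigma_q)\in\Sigma^q$. A tuple that violates the constraint gives the agent reward $1/(2q)$.

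By *moving to the labels* of a tuple, we mean moving to $t_{x_i,\sigma_i}$ for a uniformly random $i$.

**Parallel MDP.** The initial state has one action, which leads to a uniformly random check state. Every action at a check state moves to its labels. A satisfying action gives the principal reward $1$.

**Serial MDP.** The check states are arranged in a line, followed by a final state $f$. The first check state is initial. Put $p=1/(4q(N+1))$. Every action at a check state moves to its labels with probability $1-p$. With probability $p$, a satisfying action moves to the next state on the line, while a violating action ends the episode. The only action at $f$ gives the principal reward $1$ and ends the episode.

Both MDPs have $n=Nm+K|\Sigma|+1$ states.

**Lemma 3.** *In the parallel MDP, $\mathrm{OPT}(K)=1$ if the CSP is satisfiable. For every CSP and every bonus $b$,*
$$U(b)\le\mathrm{val}+\frac{2q\|b\|_1}{Nm}.\tag{2}$$

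*Proof.* Let $y$ be a satisfying assignment, and pay $1$ at each state $t_{x,y(x)}$. At a check state, the tuple given by $y$ has value $1$. A violating tuple differs from it in some coordinate, so its value is at most $(q-1)/q+1/(2q)<1$. Every best response therefore gives the principal utility $1$.

Now let $b$ be arbitrary, and choose $y(x)\in\arg\max_\sigma V_b(t_{x,\sigma})$ for each $x$. Consider a check state $s$ whose constraint is violated by $y$, and put
$$v=\frac1q\sum_{i=1}^qV_b(t_{x_i,y(x_i)}).$$
The tuple given by $y$ has value at least $v+1/(2q)$. A satisfying action $a$ has value at most $v+b(s,a)$. By (1), a best response can play $a$ only if $b(s,a)\ge1/(2q)$.

This can happen at no more than $2q\|b\|_1$ such check states. The constraints satisfied by $y$ account for at most $\mathrm{val}\cdot Nm$ further check states. Dividing by $Nm$ gives (2). ∎

The proof of (2) assumes nothing about the values of the label states. It remains valid if we attach further zero-reward states below them.

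**Lemma 4.** *In the serial MDP, $\mathrm{OPT}(K)>0$ if the CSP is satisfiable. Otherwise, $U(b)=0$ whenever $\|b\|_1<N/(4q)$.*

*Proof.* For a satisfying assignment $y$, use the bonus from Lemma 3. The tuple given by $y$ has value at least $1-p$. Since $p<1/2$, a violating tuple has value at most
$$\frac1{2q}+(1-p)\Big(1-\frac1q\Big)<1-p.$$
Every best response therefore reaches $f$ with probability $p^{Nm}>0$.

Now suppose that the CSP is unsatisfiable, $\|b\|_1<N/(4q)$, and $U(b)>0$. Some best response then reaches $f$. It must reach every check state and play a satisfying action there. A trajectory collects each bonus at most once and contains at most one violating action, so $V_b\le N+1$.

Define $y$ from $b$ as in Lemma 3, and take a constraint that $y$ violates. At each of its $N$ check states, compare the action $a$ that is played with the tuple given by $y$. With $v$ as before, (1) gives
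$$b(s,a)+(1-p)v+p(N+1)\ \ge\ \frac1{2q}+(1-p)v.$$
Thus $b(s,a)\ge1/(4q)$ at all $N$ states, which contradicts the bound on $\|b\|_1$. ∎

### Proof of Theorem 1

**Statement:** *Finding positive utility with budget $Bn/w(n)$ in polynomial time implies $\mathrm{FPT}=\mathrm{W}[1]$. For $w(n)=n^\epsilon$ it implies $\mathrm P=\mathrm{NP}$.*

*Proof.* Write $K$-Clique, for $K\ge2$, as a 2-CSP. The alphabet is the vertex set, and each of the $m=\binom K2$ pairs of variables must receive adjacent vertices.

Let $N_0(K)$ be the least positive integer with $w(N_0)>16Km$. Build the serial MDP with $B=K$ and $N=\max\{K|\Sigma|+1,\ N_0(K)\}$. Then $N\le n\le2Nm$, so
$$\frac{Bn}{w(n)}\le\frac{2KNm}{w(N)}<\frac N8.$$
Run the assumed algorithm, and accept if it returns a bonus of cost at most $Bn/w(n)$ and positive utility. By Lemma 4, this decides $K$-Clique.

The running time is polynomial in the size of the Clique instance and in $N_0(K)$, which is computable from $K$. For $w(n)=n^\epsilon$, the number $N_0(K)$ is itself polynomial in $K$. ∎

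### Proof of Theorem 2

**Statement:** *A polynomial-time $(n/w(n),\eta)$-approximation for instances with horizon three and $\mathrm{OPT}(B)=1$ contradicts ETH. For $w(n)=n^\epsilon$ it implies $\mathrm P=\mathrm{NP}$.*

*Proof.* Start with a 2-CSP whose value is either $1$ or at most $1-\delta$. Choose a constant $j$ with $(1-\delta)^j\le\eta/3$. Replace the constraints by the conjunctions of all ordered $j$-tuples of constraints. The new CSP has polynomial size, the same $K$ variables, and arity $q=2j$. Its value is either $1$ or at most $\eta/3$.

Build the parallel MDP with $B=K$, taking the least $N\ge K|\Sigma|+1$ such that $w(N)\ge12qK/\eta$. Again $N\le n\le2Nm$.

If the CSP is satisfiable, the algorithm returns a bonus of cost at most $Bn/w(n)$ and utility at least $\eta$. Otherwise, (2) shows that every bonus within this cost has utility at most
$$\frac\eta3+\frac{4qK}{w(N)}\le\frac{2\eta}3.$$
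The two cases are thus distinguished in time $f(K)\,\mathrm{poly}$ for a computable $f$. By Guruswami et al. (2024), this contradicts ETH. For $w(n)=n^\epsilon$ the time is polynomial, and the PCP theorem applies. ∎

### Proof of Theorem 3

**Statement:** *Under Gap-ETH, for suitable constants $c>0$ and $\eta<1$, no $(r,\eta)$-approximation runs in time $r^{cn/r}\,\mathrm{poly}$.*

*Proof.* Take $\delta$ and $c_0$ from Gap-ETH, and set
$$C=\lceil768/\delta\rceil,\qquad\eta=1-\delta/3,\qquad c=c_0/(4C).$$
Logarithms are in base two. Consider a 3-CNF formula with $m$ clauses and $K\le3m$ variables, where $m$ is large.

**Choosing the size.** Let $\psi(n)=n\log r(n)/r(n)$. Since $r$ is nondecreasing and at least $16$, we have $\psi(n)\le2\psi(n-1)$ for $n\ge2$.

Also, $\psi(n)/\log n\to\infty$. Indeed, if $r\ge\sqrt n$ then $\psi(n)\ge(n/r)(\log n)/2$, where $n/r\to\infty$. Otherwise $\psi(n)\ge\sqrt n$.

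Let $n$ be the least integer with $\psi(n)\ge Cm$. Then $\psi(n)\le2Cm$ and $\log n=o(m)$. Put $r=r(n)$ and $\ell=\lfloor\frac12\log r\rfloor$. We have $\frac14\log r\le\ell\le m$. Since $\log r\le\sqrt r$,
$$n\ge\frac{Cmr}{\log r}\ge Cm2^\ell.$$

**Construction.** Split the variables into $B=\lceil K/\ell\rceil$ blocks of size at most $\ell$, and use this $B$ as the budget. It satisfies
$$B\le\frac{4m}\ell\le\frac{16m}{\log r}\le\frac{16n}{Cr}.\tag{3}$$
Build the parallel MDP with $q=3$, $\Sigma=\{0,1\}$ and $N=\lfloor n/(2m)\rfloor$, so that $n/4\le Nm\le n/2$.

For each block and each assignment $z$ to that block, add a zero-reward state whose only action ends the episode. Replace the action at $t_{x,\sigma}$ by one action for each assignment $z$ to the block of $x$ with $z(x)=\sigma$. This action leads to the state for $z$.

The number of states other than check states is $1+2K+B2^\ell\le8m2^\ell\le n/2$. Add unreachable states until there are exactly $n$ states.

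**Correctness.** Suppose that $y$ satisfies the formula. In each block, pay $1$ at the state for the restriction of $y$. This costs $B$. It gives $t_{x,\sigma}$ value $1$ if $\sigma=y(x)$, and value $0$ otherwise. As in Lemma 3, $\mathrm{OPT}(B)=1$.

Suppose instead that $\mathrm{val}\le1-\delta$. By (2) and (3), every bonus of cost at most $rB$ has utility at most
$$1-\delta+\frac{6\cdot16n/C}{n/4}=1-\delta+\frac{384}C\le1-\frac\delta2<\eta.$$
The assumed algorithm therefore distinguishes the two cases. Including the construction, this takes time $2^{c\psi(n)}n^{O(1)}\le2^{c_0m/2+o(m)}$, which contradicts Gap-ETH. ∎

### Proof of Proposition 1

**Statement:** *For an upper value $W$, we have $\pi\in\mathrm{BR}(b_{\pi,W})$. If $\pi\in\mathrm{BR}(b)$, then $V_b$ is an upper value and $b_{\pi,V_b}\le b$.*

*Proof.* Let $b'=b_{\pi,W}$. Since $b'\le c_W$, every action satisfies
$$W(s)\ge R^A(s,a)+b'(s,a)+PW(s,a).$$
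Backward induction gives $W\ge V_{b'}$. The displayed inequality is an equality when $s\in S^\pi$ and $a=\pi(s)$. Hence $\pi$ has score $W(s_0)$ under $R^A+b'$ and is a best response.

Conversely, $c_{V_b}(s,a)=b(s,a)+V_b(s)-Q_b(s,a)\ge0$. By (1), this price equals $b(s,a)$ when $s\in S^\pi$ and $a=\pi(s)$. ∎

## C. Proofs of the Results for Special MDPs

### Proof of Lemma 1

**Statement:** *In a special MDP, the least cost of making $\pi$ a best response is $\sum_{s\in S^\pi}\Delta(s,\pi(s))$.*

*Proof.* The bonus $b_{\pi,V_0}$ attains this cost.

For the lower bound, note that each state of $S^\pi$ has at most one parent in $S^\pi$ under $\pi$. Otherwise, two paths of $\pi$ from $s_0$ would end at that state. Where they first diverge, two successors of one state-action pair would have a common descendant.

Let $\pi\in\mathrm{BR}(b)$ and $u=V_b-V_0\ge0$. By Proposition 1,
$$\|b\|_1\ge\sum_{s\in S^\pi}c_{V_b}(s,\pi(s))=\sum_{s\in S^\pi}\Delta(s,\pi(s))+\sum_{s\in S^\pi}u(s)\Big(1-\sum_{x\in S^\pi}P(x,\pi(x),s)\Big).$$
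Each inner sum has at most one nonzero term, so the last sum is nonnegative. ∎

### Proof of Theorem 4

**Statement:** *Special MDPs admit a $(1+\alpha,1)$-approximation running in time polynomial in the input length and $1/\alpha$.*

*Proof.* Put $\theta=\alpha B/n$ and $J=\lfloor n/\alpha\rfloor$, and give $(s,a)$ the weight $\lfloor\Delta(s,a)/\theta\rfloor$. For $0\le j\le J$, let $F(s,j)$ be the principal's best value from $s$ among policies whose pairs reached from $s$ have total weight at most $j$. Such policies exist because every state has an action of gap zero.

The successors of a pair have disjoint descendants. Their continuation policies can therefore be chosen independently, and their weights add. Hence
$$F(s,j)=\max\Big(R^P(s,a)+\sum_xP(s,a,x)F(x,j_x)\Big).$$
The maximum ranges over actions $a$ and integers $j_x\ge0$, one for each successor $x$, such that $\lfloor\Delta(s,a)/\theta\rfloor+\sum_xj_x\le j$. Adding successors one at a time evaluates it with $O((J+1)^2)$ operations per successor.

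By Lemma 1, an optimal policy for (P1) has weight at most $J$, so $F(s_0,J)\ge\mathrm{OPT}(B)$. Let $\pi$ attain $F(s_0,J)$, and return $b_{\pi,V_0}$. Its cost is at most $\theta(J+n)\le(1+\alpha)B$. ∎

## D. Proofs of the Results for General MDPs

### Proof of Lemma 2

**Statement:** *There is a set $L$ with $|L|\le16\|\beta\|_1/\theta$ and $e_{L,\beta}\le\theta$ everywhere.*

*Proof.* Let $M=\|\beta\|_1$. We use induction on the least integer $j\ge0$ with $M/\theta\le2^j$. If $j=0$, take $L=\emptyset$. No state is visited twice, so $e_{\emptyset,\beta}\le M\le\theta$. Now let $j\ge1$.

**Part 1: a bound on average.** Draw $d=\lfloor8M/\theta\rfloor$ states independently from the distribution $\beta/M$, and let $L_1$ be the set drawn.

Fix a trajectory $x_1,x_2,\dots$, and put $M_i=\beta(x_1)+\dots+\beta(x_i)$ and $M_0=0$. The weight of $x_i$ is collected exactly when none of $x_1,\dots,x_i$ was drawn. These states are distinct, so the expected weight collected on this trajectory is
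$$\sum_i(M_i-M_{i-1})\Big(1-\frac{M_i}M\Big)^d\le\int_0^M\Big(1-\frac yM\Big)^d\,\mathrm dy=\frac M{d+1}\le\frac\theta8.$$
Averaging over trajectories gives $\mathbb E[e_{L_1,\beta}(s)]\le\theta/8$ for every $s$. We can therefore fix $L_1$ such that
$$\sum_s\beta(s)\,e_{L_1,\beta}(s)\le M\theta/8.$$

**Part 2: a uniform bound for most of the weight.** Let $X=\{s:e_{L_1,\beta}(s)\le\theta/2\}$, which contains $L_1$. Write $\beta=\beta'+\beta''$, where $\beta'$ is the restriction of $\beta$ to $X$. By Markov's inequality, $\|\beta''\|_1\le M/4$.

From any starting state, the chain collects no $\beta'$-weight before its first visit to $X$. Suppose that this visit is at $x$. By the Markov property, the expected $\beta'$-weight collected from then until $L_1$ is at most $e_{L_1,\beta}(x)\le\theta/2$. Hence $e_{L_1,\beta'}\le\theta/2$ at every state, including those outside $X$.

**Part 3: the remaining weight.** We have $\|\beta''\|_1/(\theta/2)\le2^{j-1}$. The induction hypothesis, applied to $\beta''$ and $\theta/2$, gives a set $L_2$ with $|L_2|\le8M/\theta$ and $e_{L_2,\beta''}\le\theta/2$.

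Put $L=L_1\cup L_2$, so that $|L|\le16M/\theta$. Adding landmarks can only reduce the weight collected, so
$$e_{L,\beta}\le e_{L_1,\beta'}+e_{L_2,\beta''}\le\theta.\qquad∎$$

### Proof of Theorem 5

**Statement:** *Some $(g,h)\in\mathcal G_k$ and some $\pi$ with $\rho^{\pi,R^P}=\mathrm{OPT}(B)$ satisfy $c_g(s,\pi(s))\le h(s)+3\theta$ for all $s$.*

*Proof.* Let $b$ be optimal for (P1), and let $\pi\in\mathrm{BR}(b)$ attain $U(b)$. Changing $\pi$ outside $S^\pi$ affects neither $S^\pi$ nor its scores. By (1), we may thus assume that $\pi(s)$ maximizes $Q_b(s,\cdot)$ at every state.

Put $\beta(s)=b(s,\pi(s))$, so that $\|\beta\|_1\le B$. Apply Lemma 2 to the chain of $\pi$ with $\theta=B/k$. We obtain a set $L$ with $|L|\le16k$ such that $e:=e_{L,\beta}$ is at most $\theta$ everywhere.

**Part 1: defining $g$.** Process the states in reverse topological order, maintaining $W_g\le V_b$. When we reach $s$, this inequality holds at all its successors. Since $b\ge0$,
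$$\max_a\big(R^A(s,a)+PW_g(s,a)\big)\le V_b(s).$$
If $s\notin L$, set $g(s)=0$. If $s\in L$, let $g(s)$ be the largest multiple of $\theta$ for which $W_g(s)\le V_b(s)$. This multiple is nonnegative by the displayed inequality.

The error $D=V_b-W_g$ is then nonnegative everywhere and less than $\theta$ on $L$.

**Part 2: bounding the error.** At every state, $V_b(s)=R^A(s,\pi(s))+\beta(s)+PV_b(s,\pi(s))$. It follows that
$$c_g(s,\pi(s))=\beta(s)+PD(s,\pi(s))-D(s).\tag{4}$$
We show by backward induction that $D\le\theta+e$. This holds on $L$ by Part 1. For $s\notin L$, the left side of (4) is nonnegative, so
$$D(s)\le\beta(s)+PD(s,\pi(s))\le\theta+\beta(s)+Pe(s,\pi(s))=\theta+e(s).$$
Thus $0\le D\le2\theta$, and (4) gives
$$c_g(s,\pi(s))\le\beta(s)+2\theta.\tag{5}$$

**Part 3: membership in $\mathcal G_k$.** Set $h(s)=\theta\lfloor\beta(s)/\theta\rfloor$. Then $\|h\|_1\le B$, and (5) yields $c_g(s,\pi(s))\le h(s)+3\theta$.

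Finally, $g$ vanishes outside $L$ and satisfies $g(s)\le c_g(s,\pi(s))$. Summing (5) over $L$ gives $\|g\|_1\le B+2\theta\cdot16k=33B$. ∎

### Proof of Theorem 6

**Statement:** *Algorithm 1 is a $(1+3n/k,1)$-approximation. It achieves budget factor $1+\epsilon n$ in polynomial time, and factor $r\in[2,n]$ in time $r^{O(n/r)}\,\mathrm{poly}$.*

*Proof.* For the pair $(g,h)$ given by Theorem 5, all admissible sets are nonempty and some admissible policy has score $\mathrm{OPT}(B)$ for the principal. The policy chosen in line 4 scores at least as much. By Proposition 1, it is a best response to the returned bonus, whose utility is therefore at least $\mathrm{OPT}(B)$.

Let $(g,h)$ now be the pair that produced the chosen policy. That policy uses only admissible actions, so the cost of the bonus is at most
$$\sum_s\big(h(s)+3\theta\big)\le(1+3n/k)B.$$

There are $\binom{n+j}n$ vectors in $\mathbb Z_{\ge0}^n$ with sum at most $j$. This gives the stated number of pairs. Each pair requires two backward inductions.

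For the first consequence, take the constant $k=\lceil3/\epsilon\rceil$. For the second, take $k=\lceil3n/(r-1)\rceil$, so that $n/r\le k\le7n/r$. Using $\binom{n+j}j\le\big(3(1+n/j)\big)^j$, the number of pairs is at most
$$\big(3(1+r)\big)^{34k}=r^{O(n/r)}.\qquad∎$$
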